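\documentclass[11pt]{article}

\usepackage[a4paper,margin=26mm]{geometry}
\usepackage{mathtools,amsthm,amssymb,microtype,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Ent}{Ent}

\title{Prediction Suboptimality of the Optimally Tuned Lasso\\ under Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Refitting is known to improve the Lasso when the penalty is large compared with the noise. We show that no choice of penalty removes the suboptimality. For linear regression with \(p\) fixed covariates and Gaussian noise of known variance \(\sigma^2\), we construct a polynomial time refinement with no tuning parameter. Its prediction risk is smaller by a constant factor than that of every Lasso whose fit is at squared distance at least \(\delta\sigma^2p\) from all oracle least squares fits. This includes every Lasso with squared bias of that size, even if it is tuned with knowledge of the truth. No restricted eigenvalue, randomness or sparsity condition is needed. The guarantee holds on every ray of signals, outside one short interval of amplitudes per octave, and it holds at every signal for well conditioned designs. The fraction of risk removed is at least \(\exp(-C/\delta)\), and no estimator can avoid this exponential dependence. The proof uses a stability inequality for the span of the selected variables that is valid for all designs.
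\end{abstract}

\section{Introduction}

The Lasso \citep{tibshirani1996} pays for variable selection with shrinkage, and many second stage procedures try to recover part of that cost \citep{meinshausen2007,belloni2013}. \citet{liu2026a}, our starting point, proves that a centered ridge step lowers the prediction error once the penalty exceeds the largest correlation between the noise and the selected columns. That work relates the threshold to the Gaussian complexity of the design and the size of the gain to the spectrum of the selected Gram matrix; see also \citet{liu2026b,liu2026c}. Since these are sufficient conditions for large penalties, they leave a basic question open. Is the removable error a sign of conservative tuning, or does it remain at the best penalty?

Answers are available in special models. The Lasso has a slow rate at every penalty on specially constructed designs \citep{dalalyan2017,zhang2017}, and \citet{pathak2024} prove a related result for estimation error. For orthogonal designs, empirical Bayes rules asymptotically match the best separable rule \citep{jiang2009}. For Gaussian and rotationally invariant designs, exact asymptotics allow convex estimators to be compared with Bayes methods \citep{bayati2012,celentano2022,tan2026}. These comparisons reduce regression to a scalar denoising problem, and a general design offers no such reduction. For a general design, the complete class theorem of \citet{brown1971} shows that the Lasso is inadmissible, because its fit is not analytic. This gives neither an improvement nor its size. Explicit improvements of nonsmooth rules are delicate even in one dimension \citep{shao1996}.

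There is one natural obstruction to a general theorem. The Lasso can behave like least squares, which is minimax on its model. We measure the distance from this situation by
\[
D:=\min_{\Pi}\E\bigl\|X\hat\beta_{\mathrm L}-X\beta_0-\Pi\varepsilon\bigr\|^2,
\]
where \(\Pi\) ranges over deterministic orthogonal projections. The quantity \(D\) is at least the squared bias of the fit.

Our main result, Theorem~\ref{thm:main}, gives a single estimator that removes a fixed fraction of the risk of every Lasso with \(D\geq\delta\sigma^2p\). The fraction does not depend on the design. Among the multiples \(a\beta_0\), \(1\leq a\leq2\), of any signal, the conclusion can fail only on one interval of prescribed small length. Theorem~\ref{thm:conditioned} removes this exception for well conditioned designs, including standard random designs with \(p>n\). Theorem~\ref{thm:sharp} shows that the dependence on \(\delta\) is optimal up to the constant in the exponent. To our knowledge, this is the first constant factor improvement over the optimally tuned Lasso for general deterministic designs. The results concern the proportional regime, in which the total risk is of order \(\sigma^2p\). Some such restriction is needed, because soft thresholding is asymptotically minimax for very sparse means \citep{donoho1994}.

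The proof has three parts. An entropy argument shows that the span of the selected columns is stable under small perturbations of the response, even when the selected set is not. An exact identity then shows that a correction orthogonal to a reselected span detects both omitted signal and unstable selection. These two effects have opposite signs and might cancel. Finally, a comparison of two noise levels shows that they cannot cancel at both.

Several tools are borrowed. The polyhedral description of the Lasso is from \citet{tibshirani2012}, and the integration by parts is from \citet{stein1981}. Splitting a Gaussian response by adding and subtracting noise is the device of \citet{tian2018}, \citet{oliveira2024} and \citet{leiner2025}. Adding a dense correction to a sparse fit is also the idea of the lava estimator \citep{chernozhukov2017}. Our lower bound uses a compact polyhedral approximation in the manner of \citet{bental2001}, built from the sawtooth formula of \citet{yarotsky2017}.

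\section{Preliminaries and Background}

\subsection{Notation and Model Assumptions}

We write \(\|\cdot\|\) for the Euclidean norm and \(\|\cdot\|_F\) for the Frobenius norm. The letter \(C\) denotes absolute constants that may change from line to line. We observe
\[
y=\mu+\varepsilon,\qquad \mu=X\beta_0,\qquad \varepsilon\sim N(0,\sigma^2I_n),
\]
where \(\sigma\) is known and \(X\in\R^{n\times p}\) is fixed, with \(\|X_j\|^2=n\). Let \(U=X/\sqrt n\), with unit columns \(x_j\). All our estimators depend on \(y\) only through its projection on the column space \(W\) of \(X\). We therefore replace \(y\) and \(\varepsilon\) by their projections. From now on they are vectors in \(W\), whose dimension is at most \(p\), and \(I\) is the identity on \(W\).

Let \(s\) be the minimum of \(1\) and the smallest nonzero singular value of \(U\), and put
\[
\ell:=\log p+\log\log(3/s).
\]
We assume \(p\geq3\) and \(\ell\leq p\). The design enters Theorem~\ref{thm:main} only through this iterated logarithm, which accounts for the size of a grid of penalties.

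\subsection{The Lasso: Definitions and Basic Properties}

\begin{definition}[Lasso fit and selected span]
For \(\lambda>0\), let \(\hat b\) minimize \(\frac12\|y-Ub\|^2+\lambda\|b\|_1\), taking the minimizer of least norm if there are several. Define
\[
f_\lambda(y):=U\hat b,\qquad r_\lambda(y):=y-f_\lambda(y).
\]
Let \(P_\lambda(y)\) be the orthogonal projection on the span of the columns in the equicorrelation set \(\{j:|x_j^\top r_\lambda(y)|=\lambda\}\).
\end{definition}

In the scaling of \citet{liu2026a}, \(\lambda=\sqrt n\,\lambda_{\mathrm L}\) and \(f_\lambda=X\hat\beta_{\mathrm L}\). We do not divide risks by \(n\).

\begin{definition}[Risk and least squares defect]
With the signal suppressed from the notation, set
\[
R_\sigma(\lambda):=\E\|f_\lambda(y)-\mu\|^2,\qquad
D_\sigma(\lambda):=\min_\Pi\E\|f_\lambda(y)-\mu-\Pi\varepsilon\|^2,
\]
where \(\Pi\) ranges over deterministic orthogonal projections in \(W\).
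\end{definition}

If \(\Pi\) projects on a model containing \(\mu\), then \(\mu+\Pi\varepsilon\) is the least squares fit for that model. Clearly \(\|\E f_\lambda-\mu\|^2\leq D_\sigma(\lambda)\leq R_\sigma(\lambda)\). The following facts are standard; short proofs are included in Appendix~\ref{appA}.

\begin{proposition}\label{prop:basic}
\begin{enumerate}[label=(\alph*)]
\item The residual \(r_\lambda\) is the projection on \(K_\lambda:=\{r\in W:\|U^\top r\|_\infty\leq\lambda\}\). Both \(f_\lambda\) and \(r_\lambda\) are \(1\)-Lipschitz, and \(P_\lambda f_\lambda=f_\lambda\).
\item The space \(W\) is partitioned into at most \(3^p\) convex cells. On each cell, \(P_\lambda\) is constant and \(f_\lambda\) is affine with linear part \(P_\lambda\). Hence \(\nabla f_\lambda=P_\lambda\) almost everywhere.
\item For \(u\geq1\), \(R_{u\sigma}(u\lambda)\leq u^2R_\sigma(\lambda)\).
\item For \(\lambda\leq\lambda'\), \(\|r_\lambda\|\leq\|r_{\lambda'}\|\) and \(\|f_\lambda-f_{\lambda'}\|\leq(1-\lambda/\lambda')\|r_{\lambda'}\|\).
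\end{enumerate}
\end{proposition}

\subsection{The Refined Estimator and Related Definitions}

For \(\omega\in[0,1)\), let \(\mathcal G_\omega:=\{(1+1/p)^{k+\omega}:k\in\mathbb Z\}\).

\begin{definition}[Candidate refinements]\label{def:candidates}
Let \(y\) have noise level \(\sigma\), let \(z\sim N(0,I)\) be independent of \(y\), and put \(\Lambda:=\mathcal G_\omega\cap[\sigma s/p^2,\sigma p^2]\). The candidates are
\[
f_\lambda(y)-\theta g,\qquad \lambda\in\Lambda,\quad \theta\in\{0,\pm2^{-1},\dots,\pm2^{-p}\},
\]
where \(g\) is one of the following directions.
\begin{itemize}
\item \emph{The residual:} \(g=r_\lambda(y)\).
\item \emph{A reselection direction:} for \(\lambda'\in\Lambda\), \(\tau\in\mathcal G_\omega\cap(\sigma,4\sigma]\) and \(\eta=(\tau^2-\sigma^2)^{1/2}\),
\[
g=\bigl\{I-P_{\lambda'}(y+\eta z)\bigr\}\Bigl\{y-\frac{\sigma^2}{\eta}z+f_\lambda(y)\Bigr\}.
\]
\item \emph{A coefficient direction:} for \(1\leq k\leq p\),
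\[
g=\sigma\sum_{j=1}^p\sign(\hat b_j)\bigl(1-e^{-k|\hat b_j|/\sigma}\bigr)x_j.
\]
\end{itemize}
We write \(G_{\sigma,\omega}\) for the smallest risk of a candidate at the signal \(\mu\).
\end{definition}

\begin{definition}[Refined estimator]
Draw \(\omega\) uniformly and \(z_0\sim N(0,I)\), independently of each other and of \(y\). Put \(\alpha:=(\ell/p)^{1/6}\) and \(\bar\sigma:=\sigma\sqrt{1+\alpha^2}\). Form the candidates from the response \(y+\alpha\sigma z_0\), whose noise level is \(\bar\sigma\). The estimator \(\tilde\mu\) is the candidate closest to \(y-\sigma z_0/\alpha\). Its risk is \(\tilde R_\sigma:=\E\|\tilde\mu-\mu\|^2\).
\end{definition}

There are at most \(e^{C\ell}\) candidates. Thus \(\tilde\mu\) requires a number of Lasso fits and projections that is polynomial in \(p\) and \(\log(1/s)\). Averaging over the auxiliary randomness gives a nonrandomized estimator with no larger risk. Since \(\omega\) is uniform, the procedure is equivariant in law under a common rescaling of \(y\) and \(\sigma\).

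\section{Main Results}

\subsection{Constant factor improvement for arbitrary designs}

\begin{theorem}[Suboptimality at every penalty]\label{thm:main}
There is an absolute constant \(C_0\) with the following property. Let \(\delta,\gamma\in(0,1)\), put
\[
\kappa:=\exp\Bigl(-\frac{C_0}{\delta\gamma}\Bigr),
\]
and suppose that \(p\geq\kappa^{-3}\ell\). For every \(\sigma>0\) and \(\beta_0\in\R^p\) there is an interval \(\mathcal I\) of length \(\gamma\) such that, when the true coefficient vector is \(a\beta_0\) with \(a\in[1,2]\setminus\mathcal I\),
\[
\tilde R_\sigma\leq(1-\kappa)R_\sigma(\lambda)
\qquad\text{for every \(\lambda>0\) with }D_\sigma(\lambda)\geq\delta\sigma^2p.
\]
\end{theorem}

The interval \(\mathcal I\) does not depend on \(\lambda\), so the penalty may be chosen optimally for each signal. Where the theorem gives no gain, the refinement loses nothing to first order.

\begin{proposition}[No first order loss]\label{prop:noloss}
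At every signal,
\[
\tilde R_\sigma\leq\inf_{\lambda>0}R_\sigma(\lambda)+C\sigma^2p^{2/3}\ell^{1/3}.
\]
\end{proposition}

The proposition is proved in Appendix~\ref{appA}, and the theorem in Section~\ref{subsec:two}.

\begin{remark}[Data dependent penalties]\label{rem:data}
Appendix~\ref{appA} also shows that
\[
\E\inf_{\lambda>0}\|f_\lambda(y)-\mu\|^2\geq\inf_{\lambda>0}R_\sigma(\lambda)-C\sigma^2\sqrt{p\ell}.
\]
When \(\ell=o(p)\), a gain of order \(\sigma^2p\) over the best deterministic penalty is therefore a gain over cross validation and over every other rule for choosing \(\lambda\), including rules that see \(\beta_0\).
\end{remark}

\subsection{Stability of the selected span and an exact risk identity}

With nearly collinear columns, a tiny change in \(y\) can change the selected set drastically. The next result shows that its span changes little on average.

\begin{proposition}[Stability of the selected span]\label{prop:stability}
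Let \(y\sim N(\mu,\sigma^2I)\) and \(z\sim N(0,I)\) be independent. For every design, signal and penalty, and for \(0<t\leq1/2\),
\[
\E\|P_\lambda(y+t\sigma z)-P_\lambda(y)\|_F^2\leq\frac{80p}{\log(1/t)}.
\]
\end{proposition}

\begin{proof}
By scaling, take \(\sigma=1\). Let \(\mathcal C(v)\) be the cell containing \(v\). We first prove that, if \(v\sim N(\mu,\tau^2I)\) with \(\tau\geq1\) is independent of \(z\), then
\begin{equation}\label{eq:cell}
q(u):=u^{-2}\,\E\dist\bigl(v+uz,\mathcal C(v)\bigr)^2\leq\frac{2p}{\log(1/u)},\qquad 0<u<1.
\end{equation}
The distance is a convex function of \(u\) that vanishes at zero, so \(q\) is nondecreasing.

Let \(J\) be the label of \(\mathcal C(v)\), let \(v_u=v+uz\), and write \(\Ent\) for differential entropy. The conditional score of \(v_u\) given \(J\) is \((\E[v\mid v_u,J]-v_u)/u^2\). De Bruijn's identity \citep{stam1959} therefore gives
\[
\frac{d}{du}\Ent(v_u\mid J)=u^{-3}\,\E\bigl\|v_u-\E[v\mid v_u,J]\bigr\|^2\geq\frac{q(u)}u.
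\]
The inequality holds because the conditional mean lies in the closure of the convex cell. The label \(J\) is a function of \(v\) with at most \(3^p\) values, so
\[
\Ent(v_u\mid J)\geq\Ent(v\mid J)\geq\Ent(v)-p\log3,
\qquad
\Ent(v_1\mid J)\leq\Ent(v_1)\leq\Ent(v)+\frac p2\log2.
\]
Integrating from \(u\) to \(1\) and using monotonicity of \(q\) proves \eqref{eq:cell}.

Now let \(y'=y+tz\) and \(y''=y'+tz'\), where \(z'\) is a further independent standard Gaussian vector. Let \(L\) and \(L'\) be the affine maps, with linear parts \(P_\lambda(y)\) and \(P_\lambda(y')\), that agree with \(f_\lambda\) on \(\mathcal C(y)\) and \(\mathcal C(y')\). The maps \(f_\lambda-L\) and \(f_\lambda-L'\) are \(2\)-Lipschitz and vanish on these cells. Hence
\[
\|L(y'')-L'(y'')\|^2\leq8\dist(y'',\mathcal C(y))^2+8\dist(y'',\mathcal C(y'))^2.
\]
Given \((y,y')\), the left side has expectation at least \(t^2\|P_\lambda(y)-P_\lambda(y')\|_F^2\). Apply \eqref{eq:cell} with \((v,u)=(y,\sqrt2\,t)\) and \((v,u)=(y',t)\). Since \(\log(1/(\sqrt2\,t))\geq\frac12\log(1/t)\), the right side has expectation at most \((64+16)t^2p/\log(1/t)\).
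\end{proof}

Write \(h:=f_\lambda(y)-\mu\). A candidate has risk
\begin{equation}\label{eq:expand}
\E\|h-\theta g\|^2=R_\sigma(\lambda)-2\theta\,\E\langle g,h\rangle+\theta^2\E\|g\|^2.
\end{equation}
Both signs of \(\theta\) are allowed, so a correlation of either sign between \(g\) and \(h\) is useful.

\begin{proposition}[Risk identities]\label{prop:identity}
The residual satisfies
\begin{equation}\label{eq:residual}
\E\langle r_\lambda,h\rangle=\sigma^2\E\tr P_\lambda(y)-R_\sigma(\lambda).
\end{equation}
For a reselection direction \(g\), put \(B:=I-P_{\lambda'}(y+\eta z)\). Then
\begin{align}
\E\langle g,h\rangle&=\sigma^2\E\tr\{BP_\lambda(y)\}+\E\|Bf_\lambda(y)\|^2-\E\|B\mu\|^2,\label{eq:identity}\\
\E\|g\|^2&\leq12R_\tau(\lambda')+3R_\sigma(\lambda)+3\sigma^2\tau^2p/\eta^2.\label{eq:size}
\end{align}
\end{proposition}

\begin{proof}
Equation \eqref{eq:residual} follows from \(r_\lambda=\varepsilon-h\) and Stein's identity. Put \(y_+=y+\eta z\) and \(\zeta=\varepsilon-\sigma^2z/\eta\). These Gaussian vectors are uncorrelated and hence independent. The vector \(\zeta\) has covariance \((\sigma^2\tau^2/\eta^2)I\), and
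\[
y=\frac{\sigma^2y_++\eta^2(\mu+\zeta)}{\tau^2},\qquad g=B\zeta+B\{f_\lambda(y)+\mu\}.
\]
Conditioning on \(y_+\) fixes \(B\). Stein's identity in \(\zeta\) then gives \(\E\langle B\zeta,h\rangle=\sigma^2\E\tr\{BP_\lambda(y)\}\). Also
\[
\langle B(f_\lambda+\mu),f_\lambda-\mu\rangle=\|Bf_\lambda\|^2-\|B\mu\|^2,
\]
which proves \eqref{eq:identity}. For \eqref{eq:size}, write \(g=B(2\mu+h+\zeta)\) and use \(B\mu=B\{\mu-f_{\lambda'}(y_+)\}\).
\end{proof}

The first term in \eqref{eq:identity} counts selected directions that are lost on reselection. The last term is the signal omitted by the reselected model.

\subsection{Comparison of two noise levels}\label{subsec:two}

Fix \(\omega\) and put \(\Lambda_0:=\mathcal G_\omega\cap[s/p,2p]\). This set is contained in the grid \(\Lambda\) at every noise level in \([1,3]\).

\begin{proposition}[Rigidity]\label{prop:rigid}
Let \(\sqrt{2/p}\leq t\leq1/4\), \(1\leq\sigma_1<\sigma_2\leq3\) and \(\lambda_1,\lambda_2\in\Lambda_0\). Suppose that, at the same signal,
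\begin{equation}\label{eq:tight}
R_{\sigma_i}(\lambda_i)\leq G_{\sigma_i,\omega}+t^6p,\qquad i=1,2.
\end{equation}
Then
\[
D_{\sigma_1}(\lambda_1)\leq\frac{Cp}{(\sigma_2-\sigma_1)\log(1/t)}.
\]
\end{proposition}

\begin{proof}
Put \(\xi:=1/\log(1/t)\), so that \(p^{-1/2}\leq t\leq\xi\). Let \(y_i\sim N(\mu,\sigma_i^2I)\), and write \(f_i,h_i,P_i,R_i\) for the Lasso quantities at \((\sigma_i,\lambda_i)\). Lemma~\ref{lem:grid} and \eqref{eq:tight} give \(R_i\leq Cp\).

Since \((1+4t^2)/(1+t^2)\geq(1+1/p)^2\), there is \(\tau\in\mathcal G_\omega\) with
\[
1+t^2\leq\tau^2/\sigma_2^2\leq1+4t^2.
\]
The reselection direction with parameters \((\lambda_2,\tau)\) is available at both noise levels. Put \(\eta_i^2=\tau^2-\sigma_i^2\geq t^2\) and \(Q_i=P_{\lambda_2}(y_i+\eta_iz)\). The two levels are linked by the fact that \(Q_1\) and \(Q_2\) have the same law.

Choose a dyadic \(\theta\in[t^3,2t^3]\) and use \(\pm\theta\) in \eqref{eq:expand}. By \eqref{eq:tight}, every direction at level \(i\) satisfies
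\[
|\E\langle g,h_i\rangle|\leq t^3\bigl(p+\E\|g\|^2\bigr).
\]
The residual has \(\E\|g\|^2\leq Cp\). The Lipschitz property gives \(R_\tau(\lambda_2)\leq Cp\), so the chosen reselection direction has \(\E\|g\|^2\leq Cp/t^2\) by \eqref{eq:size}. For both directions and both levels, therefore,
\begin{equation}\label{eq:small}
|\E\langle g,h_i\rangle|\leq C\xi p.
\end{equation}
In particular, by \eqref{eq:residual},
\begin{equation}\label{eq:df}
|R_i-\sigma_i^2\E\tr P_i|\leq C\xi p.
\end{equation}
We will use the following identities for orthogonal projections \(P\) and \(Q\):
\begin{equation}\label{eq:proj}
\|P-Q\|_F^2=\tr\{(I-Q)P\}+\tr\{(I-P)Q\}=2\tr\{(I-Q)P\}+\tr Q-\tr P.
\end{equation}

\emph{Step 1: little signal is omitted at level \(\tau\).}
Since \(\eta_2/\sigma_2\leq2t\), Proposition~\ref{prop:stability} and \eqref{eq:proj} give
\begin{equation}\label{eq:stable}
\E\tr\{(I-Q_2)P_2\}\leq C\xi p,\qquad \E\tr Q_2\leq\E\tr P_2+C\xi p.
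\end{equation}
The matrix \(I-Q_2\) annihilates \(f_{\lambda_2}(y_2+\eta_2z)\), so \(\|(I-Q_2)f_2\|\leq\eta_2\|z\|\). Equations \eqref{eq:identity} and \eqref{eq:small} at level \(2\) now yield
\[
\E\|(I-Q_1)\mu\|^2=\E\|(I-Q_2)\mu\|^2\leq C\xi p.
\]

\emph{Step 2: the range of \(P_1\) is nearly contained in that of \(Q_1\).}
Apply \eqref{eq:identity} and \eqref{eq:small} at level \(1\). The middle term of \eqref{eq:identity} is nonnegative, and Step 1 bounds the last term. Hence
\[
\E\tr\{(I-Q_1)P_1\}\leq C\xi p.
\]

\emph{Step 3: the range of \(Q_1\) is not much larger.}
Put \(u=\sigma_2/\sigma_1\). By \eqref{eq:tight}, Lemma~\ref{lem:grid} and Proposition~\ref{prop:basic}(c),
\[
R_2\leq R_{\sigma_2}(u\lambda_1)+C\sqrt p+t^6p\leq u^2R_1+C\xi p.
\]
Together with \eqref{eq:df} and \eqref{eq:stable}, this gives
\[
\E\tr Q_1=\E\tr Q_2\leq\E\tr P_1+C\xi p.
\]
Step 2 and \eqref{eq:proj} then imply \(\E\|P_1-Q_1\|_F^2\leq C\xi p\).

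\emph{Step 4: the selected span is nearly deterministic.}
Let \(A=\E P_1\) and \(V=\E\|P_1-A\|_F^2=\tr(A-A^2)\). The matrix \(Q_1\) is a function of \(y_1+\eta_1z\), whose coordinatewise correlation with \(y_1\) is \(\sigma_1/\tau\). Conditioning on this vector contracts the \(L^2\) norm of a centered function of \(y_1\) by the factor \(\sigma_1/\tau\), as its Hermite expansion shows. Thus
\[
\E\|P_1-Q_1\|_F^2\geq\E\bigl\|P_1-\E[P_1\mid y_1+\eta_1z]\bigr\|_F^2
\geq\Bigl(1-\frac{\sigma_1^2}{\tau^2}\Bigr)V\geq\frac{\sigma_2-\sigma_1}3V.
\]
Let \(a_j\in[0,1]\) be the eigenvalues of \(A\), and let \(\Pi\) project on the eigenvectors with \(a_j>1/2\). By Stein's identity,
\begin{align*}
\E\|h_1-\Pi(y_1-\mu)\|^2
&=R_1-2\sigma_1^2\tr(\Pi A)+\sigma_1^2\tr\Pi\\
&=R_1-\sigma_1^2\tr A+\sigma_1^2\sum_j\min(a_j,1-a_j).
\end{align*}
The sum is at most \(2V\). Equation \eqref{eq:df} and the bound on \(V\) complete the proof.
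\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By equivariance, take \(\sigma=2\) and then divide the data by \(a\). The signal is now fixed, and the noise level \(2/a\) ranges over \([1,2]\). Suppose that the conclusion fails at two amplitudes more than \(\gamma\) apart. We obtain \(\sigma_1,\sigma_2\in[1,2]\) with \(\sigma_2-\sigma_1\geq\gamma/2\), and penalties \(\lambda_i\), such that
\[
D_{\sigma_i}(\lambda_i)\geq\delta p,\qquad \tilde R_{\sigma_i}>(1-\kappa)R_{\sigma_i}(\lambda_i).
\]
Put \(t=\kappa^{1/7}\). The assumption on \(p\) says that \(\alpha^2\leq\kappa\). For large \(C_0\), it also gives \(\sqrt{2/p}\leq t\leq1/4\).

By Lemma~\ref{lem:transfer}, for each \(i\) the grid approximation \(\bar\lambda_i\in\Lambda_0\) satisfies
\[
R_{\bar\sigma_i}(\bar\lambda_i)\leq G_{\bar\sigma_i,\omega}+C\kappa p\leq G_{\bar\sigma_i,\omega}+t^6p
\]
with probability at least \(2/3\) over \(\omega\). Some \(\omega\) therefore satisfies both inequalities. We have \(\bar\sigma_i\in[1,3]\) and \(\bar\sigma_2-\bar\sigma_1\geq\gamma/2\). Lemma~\ref{lem:transfer} and Proposition~\ref{prop:rigid} give
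\[
\delta p-C\kappa p\leq D_{\bar\sigma_1}(\bar\lambda_1)\leq\frac{Cp}{\gamma\log(1/t)}=\frac{7C}{C_0}\,\delta p.
\]
Since \(\kappa\leq\delta/C_0\), this is impossible for large \(C_0\). The amplitudes at which the conclusion fails thus form a set of diameter at most \(\gamma\).
\end{proof}

\subsection{Complementary results}

\subsubsection{Well conditioned designs}

Under a spectral condition, the exceptional interval disappears. The least squares alternative also reduces to two cases: the risk is negligible, or the fit is nearly that of the full model.

\begin{theorem}[Improvement at every signal]\label{thm:conditioned}
For every \(M\geq1\) and \(\delta>0\) there are \(c>0\) and \(p_0\) with the following property. Suppose that \(p\geq p_0\), that the columns of \(X\) are in general position in the sense of \citet{tibshirani2013}, and that the nonzero eigenvalues of \(X^\top X/n\) lie in \([1/M,M]\). Then, for every \(\beta_0\), \(\sigma\) and \(\lambda\),
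\[
\min\bigl\{R_\sigma(\lambda),\ \E\|r_\lambda(y)\|^2\bigr\}\geq\delta\sigma^2p
\quad\Longrightarrow\quad
\tilde R_\sigma\leq(1-c)R_\sigma(\lambda).
\]
\end{theorem}

Here \(\|r_\lambda\|\) is the distance between the Lasso fit and the full least squares fit, because we work in \(W\). The design conditions hold with high probability for normalized Gaussian designs with well conditioned covariance when \(p/n\) tends to a positive finite limit other than one. The proof is in Appendix~\ref{appA}.

\subsubsection{Sharpness of the exponential dependence}

\begin{theorem}[Upper bound on the possible gain]\label{thm:sharp}
There is an absolute constant \(k_0\) such that, for all \(k\geq k_0\) and \(m\geq1\), there is a normalized design with \(p=(3k+1)m\), whose value of \(s\) does not depend on \(m\), with the following property. For every \(\sigma\) and every estimator \(\hat\mu\), there are \(\beta_0\) and penalties \(\lambda_a\), \(1\leq a\leq2\), such that
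\[
D_\sigma(\lambda_a)\geq\frac{\sigma^2p}{400k}\quad\text{for all }a,
\qquad
\int_1^2\bigl\{R_\sigma(\lambda_a)-\E\|\hat\mu-aX\beta_0\|^2\bigr\}\,da\leq C2^{-k}\sigma^2p.
\]
All quantities are evaluated at the coefficient vector \(a\beta_0\).
\end{theorem}

The proof is in Appendix~\ref{appB}.

\begin{remark}[The optimal order of the gain]
Take \(\delta=1/(400k)\) and \(\gamma=1/2\), and let \(m\to\infty\). Suppose that an estimator has no first order loss and satisfies the conclusion of Theorem~\ref{thm:main} with some \(\kappa\). The integral above is then at least \((\kappa\delta/2-o(1))\sigma^2p\), so \(\kappa\leq Ck2^{-k}\). For fixed \(\gamma\leq1/2\), the best fraction that can be guaranteed over all designs is therefore \(\exp\{-\Theta(1/\delta)\}\) as \(\delta\to0\).
\end{remark}

\section{Discussion}

In the proportional regime, the prediction suboptimality of the Lasso is not confined to penalties above the noise level. It persists at the best penalty unless the Lasso acts as an oracle least squares estimator. The argument uses no bound on the Gaussian complexity or on the selected Gram matrix. It uses the fact that the fit has at most exponentially many affine pieces, each with an orthogonal projection as its linear part. Geometry still affects the size of the gain: the design of Theorem~\ref{thm:sharp} lets the Lasso imitate linear shrinkage with exponential accuracy.

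The results have limits. The constants are too small to be of direct practical use, the refined estimator is dense, and the noise is Gaussian with known variance. We have not determined whether the exceptional interval in Theorem~\ref{thm:main} can be removed for all designs. By the proof, it can occur only through a near cancellation in \eqref{eq:identity}, and such a cancellation cannot recur at a separated noise level in the same octave.

\appendix

\section{Technical Lemmas and Proofs}\label{appA}

\subsection*{Proof of Proposition~\ref{prop:basic}}
\begin{proof}
The optimality conditions say that \(r_\lambda\in K_\lambda\) and that \(f_\lambda\) lies in the normal cone of \(K_\lambda\) at \(r_\lambda\). This gives (a).

Fix an equicorrelation set \(E\) and signs \(e_j\), \(j\in E\). The responses that produce them form the Minkowski sum of two convex sets,
\[
\{r:x_j^\top r=\lambda e_j\ (j\in E),\ |x_j^\top r|<\lambda\ (j\notin E)\}
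\quad\text{and}\quad\operatorname{cone}\{e_jx_j:j\in E\}.
\]
On this sum \(P_\lambda r_\lambda\) is constant and \(f_\lambda=P_\lambda(y-r_\lambda)\). This gives (b).

For (c), put \(h=f_\lambda(\mu+\varepsilon)-\mu\) and \(h'=f_{u\lambda}(\mu+u\varepsilon)-\mu\). The vectors \(\mu+h\) and \(\mu+h'\) are normal to \(K_\lambda\) at \(\varepsilon-h\) and \(\varepsilon-h'/u\). Monotonicity of normal cones gives \(\langle h-h',h'/u-h\rangle\geq0\). By Cauchy--Schwarz,
\[
(\|h'\|-\|h\|)(\|h'\|/u-\|h\|)\leq0,
\]
so \(\|h'\|\leq u\|h\|\).

For (d), put \(q=\lambda/\lambda'\), \(r=r_\lambda\) and \(r'=r_{\lambda'}\). Monotonicity gives \(\langle r'-r,r-qr'\rangle\geq0\). This implies both \((\|r'\|-\|r\|)(\|r\|-q\|r'\|)\geq0\) and \(\|r'-r\|^2\leq(1-q)\langle r'-r,r'\rangle\), and the two claims follow.
\end{proof}

\begin{lemma}[Discretization]\label{lem:grid}
For every \(\omega\) and \(\lambda>0\) there is \(\bar\lambda\in\Lambda_0\) such that
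\begin{equation}\label{eq:grid}
\|f_\lambda(y)-f_{\bar\lambda}(y)\|\leq2+\|r_\lambda(y)\|^2/p\qquad\text{for all }y.
\end{equation}
For \(\sigma\in[1,3]\), we have \(G_{\sigma,\omega}\leq Cp\). If \(R_\sigma(\lambda)\leq Ap\), then
\[
\E\|f_\lambda-f_{\bar\lambda}\|^2\leq C_A,\qquad G_{\sigma,\omega}\leq R_\sigma(\lambda)+C_A\sqrt p,
\]
where \(C_A\) depends only on \(A\).
\end{lemma}

\begin{proof}
Let \(\bar\lambda\) be the largest element of \(\Lambda_0\) not exceeding \(\lambda\), or the smallest element of \(\Lambda_0\) if there is none. We apply Proposition~\ref{prop:basic}(d) in three cases.

If \(\lambda<\min\Lambda_0\), the left side of \eqref{eq:grid} is at most \(\|r_{\bar\lambda}\|\leq\sqrt p\,\bar\lambda/s\leq2\). This bound on the residual also gives \(G_{\sigma,\omega}\leq Cp\). If \(\min\Lambda_0\leq\lambda\leq2p\), the left side is at most \(\|r_\lambda\|/p\). If \(\lambda>2p\), then either both fits vanish, or \(p\leq\bar\lambda\leq\|r_{\bar\lambda}\|\leq\|r_\lambda\|\). In the latter case the left side is at most \(\|r_\lambda\|\leq\|r_\lambda\|^2/p\). This proves \eqref{eq:grid}.

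If \(R_\sigma(\lambda)\leq Ap\), then \(\E\|r_\lambda\|^2\leq C_Ap\). The Lipschitz property gives \(\|r_\lambda(\mu)\|^2\leq C_Ap\), and then \(\E\|r_\lambda\|^4\leq C_Ap^2\). The remaining claims follow from \eqref{eq:grid}.
\end{proof}

\begin{lemma}[Selection and transfer]\label{lem:transfer}
Let \(\sigma\in[1,2]\). Then \(\tilde R_\sigma\leq\inf_\lambda R_\sigma(\lambda)+C\alpha^2p\). Suppose in addition that \(\tilde R_\sigma\geq(1-\kappa)R_\sigma(\lambda)\) for some \(\lambda\) and \(0\leq\kappa\leq1/2\). Then the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every \(\omega\), each of \(R\), \(D\) and \(\E\|r\|^2\) changes by at most \(C\alpha^2p\) when \((\sigma,\lambda)\) is replaced by \((\bar\sigma,\bar\lambda)\).
\item With probability at least \(2/3\) over \(\omega\),
\[
R_{\bar\sigma}(\bar\lambda)\leq G_{\bar\sigma,\omega}+C(\kappa+\alpha^2)p.
\]
\end{enumerate}
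\end{lemma}

\begin{proof}
Fix \(\omega\), and let \(\hat\mu_*\) be a candidate with risk \(G_{\bar\sigma,\omega}\). The validation noise \(\zeta=\varepsilon-\sigma z_0/\alpha\) is independent of all candidates. Let \(Z\) be the maximum of \(|\langle\zeta,v\rangle|\) over the unit vectors \(v\) pointing from \(\hat\mu_*\) to another candidate. The Gaussian maximal inequality gives \(\E Z^2\leq C\ell/\alpha^2=C\alpha^4p\). By the definition of \(\tilde\mu\),
\[
\|\tilde\mu-\mu\|^2-\|\hat\mu_*-\mu\|^2\leq2\langle\zeta,\tilde\mu-\hat\mu_*\rangle
\leq2Z\bigl(\|\tilde\mu-\mu\|+\|\hat\mu_*-\mu\|\bigr).
\]
Thus \(\|\tilde\mu-\mu\|\leq\|\hat\mu_*-\mu\|+2Z\). Since \(G_{\bar\sigma,\omega}\leq Cp\), we obtain
\begin{equation}\label{eq:select}
\tilde R_\sigma\leq\E_\omega G_{\bar\sigma,\omega}+C\alpha^2p.
\end{equation}

Let \(\lambda\) satisfy \(R_\sigma(\lambda)\leq Cp\). Couple the responses at the two noise levels as \(\mu+\sigma w\) and \(\mu+\bar\sigma w\), with \(w\sim N(0,I)\). Their \(L^2\) distance is at most \(\alpha^2\sqrt p\), and \(\alpha^2\sqrt p\geq1\). By the Lipschitz property and Lemma~\ref{lem:grid}, the fits at \((\sigma,\lambda)\) and \((\bar\sigma,\bar\lambda)\) are within \(C\alpha^2\sqrt p\) in \(L^2\). Hence the square roots of the three quantities in (a), each at most \(C\sqrt p\), change by at most \(C\alpha^2\sqrt p\). This proves the conclusion of (a) for every such \(\lambda\).

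Letting \(\lambda\to0\) shows that \(\inf_\lambda R_\sigma(\lambda)\leq4p\). The first claim now follows from \eqref{eq:select} and \(G_{\bar\sigma,\omega}\leq R_{\bar\sigma}(\bar\lambda)\). The additional hypothesis then gives \(R_\sigma(\lambda)\leq2\tilde R_\sigma\leq Cp\), so (a) holds. Finally, \(R_{\bar\sigma}(\bar\lambda)-G_{\bar\sigma,\omega}\) is nonnegative, and by \eqref{eq:select} its mean over \(\omega\) is at most
\[
R_\sigma(\lambda)-\tilde R_\sigma+C\alpha^2p\leq C(\kappa+\alpha^2)p.
\]
Markov's inequality gives (b).
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:noloss} and Remark~\ref{rem:data}}
\begin{proof}
Rescale so that \(\sigma=1\). The proposition is the first claim of Lemma~\ref{lem:transfer}.

The loss tends to \(\|\varepsilon\|^2\) as \(\lambda\to0\). The infimum in the remark may therefore be restricted to penalties with \(\|r_\lambda\|\leq2\|\varepsilon\|+1\). By \eqref{eq:grid}, replacing these by penalties in \(\Lambda_0\) changes the infimum of \(\|f_\lambda-\mu\|\) by at most \(C\) in \(L^2\). For each of the at most \(e^{C\ell}\) grid values, \(\|f_\lambda-\mu\|\) is a \(1\)-Lipschitz function of \(\varepsilon\). Gaussian concentration bounds
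\[
\max_{\lambda\in\Lambda_0}\bigl|\|f_\lambda-\mu\|-R_1(\lambda)^{1/2}\bigr|
\]
by \(C\sqrt\ell\) in \(L^2\). The remark follows because \(\inf_\lambda R_1(\lambda)\leq p\).
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:conditioned}}
\begin{proof}
If the theorem fails, there is a sequence of counterexamples with \(p\to\infty\) and \(\tilde R_\sigma\geq(1-o(1))R_\sigma(\lambda)\). Here \(s\geq M^{-1/2}\), so \(\alpha\to0\). Apply Lemma~\ref{lem:transfer}, rescale so that \(\bar\sigma=1\), and rename the resulting grid penalty \(\lambda\). For a suitable \(\omega\),
\[
R_1(\lambda)\leq G_{1,\omega}+o(p),\qquad R_1(\lambda)\geq\delta p/2,\qquad \E\|r_\lambda\|^2\geq\delta p/2.
\]
The residual and the coefficient directions have \(\E\|g\|^2=O(p)\); for the latter this follows from the upper eigenvalue bound. Taking \(\theta\) fixed and arbitrarily small in \eqref{eq:expand} shows that \(\E\langle g,h\rangle=o(p)\) for each of them.

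Under general position, \(\hat b\) is unique and its support size equals \(\tr P_\lambda\) almost surely \citep{tibshirani2013}. Put \(q=\E\tr P_\lambda/p\). By \eqref{eq:residual}, \(q\geq\delta/2-o(1)\). Also \(\|r_\lambda\|^2\leq Mp\lambda^2\), so \(\lambda\) is bounded away from zero. Along a subsequence, \(q\to q_*>0\) and \(\lambda\to\lambda_*\in(0,\infty]\).

If \(\hat b_j(y)>0\) and \(u\geq-\hat b_j(y)\), then adding \(u\) to the \(j\)th coefficient gives the solution at \(y+ux_j\), because the residual is unchanged. Thus, given the component of \(y\) orthogonal to \(x_j\), the positive part of \(\hat b_j\) has the form \((x_j^\top y-a_+)_+\) for a fixed \(a_+\). Likewise its negative part is \((a_--x_j^\top y)_+\). Consequently, the expected counting measure of the nonzero values \(|\hat b_j|\) has density \(p\varrho\) on \((0,\infty)\), where
\[
\varrho(b)=\int\phi(b-v)\,\nu(dv).
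\]
Here \(\phi\) is the standard normal density and \(\nu\) is a positive measure of mass at most \(2\).

Let \(\hat\varrho(k)=\int_0^\infty e^{-kb}\varrho(b)\,db\). On \(\{\hat b_j\neq0\}\) we have \(x_j^\top h=x_j^\top\varepsilon-\lambda\sign(\hat b_j)\). Stein's identity along each \(x_j\) shows that the \(k\)th coefficient direction satisfies
\[
p^{-1}\E\langle g,h\rangle=\int_0^\infty\bigl\{ke^{-kb}-\lambda(1-e^{-kb})\bigr\}\varrho(b)\,db=(k+\lambda)\hat\varrho(k)-\lambda q.
\]
This tends to zero for each fixed \(k\geq1\).

Along a further subsequence \(\nu\) converges vaguely. Then \(\varrho\) converges pointwise and boundedly to the Gaussian convolution \(\varrho_*\) of a finite measure. The function \(\varrho_*\) is bounded and real analytic on \(\R\).

If \(\lambda_*=\infty\), then \(\hat\varrho_*(k)=q_*\) for all \(k\), and letting \(k\to\infty\) contradicts \(q_*>0\). If \(\lambda_*<\infty\), then \(\hat\varrho_*(k)=\lambda_*q_*/(k+\lambda_*)\) for all \(k\geq1\). Uniqueness in the Hausdorff moment problem, in the variable \(e^{-b}\), gives \(\varrho_*(b)=\lambda_*q_*e^{-\lambda_*b}\) for \(b>0\). By analyticity this holds on all of \(\R\), which contradicts boundedness.
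\end{proof}

\section{A Design on Which the Lasso Imitates Linear Shrinkage}\label{appB}

\subsection*{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
As in the proof of Theorem~\ref{thm:main}, we keep the signal fixed and let the noise level \(\sigma=2/a\) range over \([1,2]\). We construct one block with \(k+2\) rows and \(3k+1\) unit columns. The matrix \(U\) is the direct sum of \(m\) copies.

\emph{A polyhedral parabola.} Let
\[
Q=\{(u_0,\dots,u_k):0\leq u_i\leq\min(2u_{i-1},2-2u_{i-1}),\ 1\leq i\leq k\}\subseteq[0,1]^{k+1},
\]
and put \(\psi(u)=u-u^2\). On \(Q\) we have \(u_i+\psi(u_i)\leq4\psi(u_{i-1})\), with equality when \(u_i\) is as large as possible. Summing with weights \(4^{-i}\) gives, for each \(u_0\in[0,1]\),
\begin{equation}\label{eq:saw}
\psi(u_0)-4^{-k}\leq\max_{u_1,\dots,u_k:\,u\in Q}\ \sum_{i=1}^k4^{-i}u_i\leq\psi(u_0).
\end{equation}

\emph{The columns.} Put \(T=2^{k/2}\). For \(\rho>0\), let \(Q_\rho\) be the image of \(Q\) under
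\[
u\mapsto\bigl(4T(u_0-\tfrac12),\ \rho(u_1-\tfrac12),\dots,\rho(u_k-\tfrac12)\bigr).
\]
The origin is interior to \(Q_\rho\), so the defining inequalities can be written as
\[
2^kQ_\rho=\{w:\langle v_j,w\rangle\leq1,\ 1\leq j\leq3k\}.
\]
The range of \(\langle v_j,\cdot\rangle\) on this set does not depend on \(\rho\). Every inequality involves some \(u_i\) with \(i\geq1\), so \(\|v_j\|\to\infty\) as \(\rho\to0\). Take the unit columns
\[
(0,1)\qquad\text{and}\qquad\frac{(2v_j,\ \|v_j\|^2-1)}{\|v_j\|^2+1},\quad1\leq j\leq3k,
\]
which span \(\R^{k+1}\times\R\). A point \((w,1)\) belongs to \(K_1\) exactly when \(-\|v_j\|^2\leq\langle v_j,w\rangle\leq1\) for all \(j\). For small \(\rho\), the lower bounds are redundant. With \(\lambda=2^{-k}\sigma^2\), the face of \(K_\lambda\) that maximizes the last coordinate is therefore \(\sigma^2Q_\rho\times\{\lambda\}\).

\emph{The fit.} Consider signals \(\mu=\mu^\circ+\vartheta\), where \(\vartheta\in[-T,T]^{k+2}\) and
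\[
\mu^\circ=\bigl(0,\ 8T^24^{-1}/\rho,\dots,8T^24^{-k}/\rho,\ L\bigr).
\]
As \(L\to\infty\), the residual converges to the projection on the face above. As \(\rho\to0\) afterwards, its middle \(k\) coordinates tend to zero. By \eqref{eq:saw}, its first coordinate \(x=4T\sigma^2(u_0-\frac12)\) minimizes
\[
\tfrac12(y_1-x)^2+\frac{x^2}{2\sigma^2}\qquad\text{over }|x|\leq2T\sigma^2,
\]
up to an error of \(8T^2\sigma^24^{-k}+o(1)\leq C2^{-k}\) in the objective. By strong convexity, its squared distance from the exact minimizer is at most \(C2^{-k}\).

The exact minimizer is \(\sigma^2y_1/(1+\sigma^2)\) when \(|y_1|\leq4T\). The truncation outside this range has mean square effect at most \(C/T^2\). In each of the two limits the residual stays bounded, and the convergence is locally uniform in \((y-\mu^\circ,\sigma)\). We may thus fix \(\rho\) and \(L\), depending only on \(k\), so that
\begin{equation}\label{eq:imitate}
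\E\|f_\lambda(y)-A_\sigma y\|^2\leq C2^{-k},\qquad A_\sigma:=\operatorname{diag}\Bigl(\frac1{1+\sigma^2},1,\dots,1\Bigr),
\end{equation}
uniformly over \(\vartheta\in[-T,T]^{k+2}\) and \(\sigma\in[1,2]\).

\emph{The defect.} The direct sum of \(m\) copies of \(A_\sigma\) has \(m\) eigenvalues in \([1/5,1/2]\). Its Frobenius distance from every orthogonal projection is therefore at least \(\sqrt m/5\). By \eqref{eq:imitate}, for large \(k\),
\[
D_\sigma(\lambda)^{1/2}\geq\sigma\sqrt m/5-(C2^{-k}m)^{1/2}\geq\sigma\sqrt m/10.
\]
Since \(p\leq4km\), the first claim holds for all the signals considered.

\emph{The Bayes bound.} Give the coordinates of \(\vartheta\) in all blocks independent priors on \([-T,T]\). In each block, the first has density proportional to \(\phi(x)\cos^2(\pi x/(2T))\). Its second moment and Fisher information are at most \(1+C/T^2\). The others have density proportional to \(\cos^2(\pi x/(2T))\), with Fisher information \(\pi^2/T^2\).

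By the van Trees inequality \citep{gill1995}, a coordinate whose prior has Fisher information \(\mathcal J\) has Bayes risk at least \((\sigma^{-2}+\mathcal J)^{-1}\). The rule \(A_\sigma y\) has average risk at most \(\sigma^2/(1+\sigma^2)+C/T^2\) in the first coordinate and \(\sigma^2\) in the others. Its excess Bayes risk is thus at most \(Ck2^{-k}\) per block.

The excess Bayes risk of a rule is its squared \(L^2\) distance from the posterior mean. By \eqref{eq:imitate} and the triangle inequality, the Lasso has total excess Bayes risk at most \(C2^{-k}p\), for every \(\sigma\in[1,2]\). No estimator gains more than this on average over the prior. The prior does not depend on \(\sigma\), so integrating over \(a\) and choosing a signal at which the integrated gain is at most its prior average proves the second claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bayati and Montanari(2012)]{bayati2012}
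Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. {\em IEEE Transactions on Information Theory}, 58(4), 1997--2017.

\bibitem[Belloni and Chernozhukov(2013)]{belloni2013}
Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. {\em Bernoulli}, 19(2), 521--547.

\bibitem[Ben-Tal and Nemirovski(2001)]{bental2001}
Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. {\em Mathematics of Operations Research}, 26(2), 193--205.

\bibitem[Brown(1971)]{brown1971}
Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\em The Annals of Mathematical Statistics}, 42(3), 855--903.

\bibitem[Celentano and Montanari(2022)]{celentano2022}
Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. {\em The Annals of Statistics}, 50(1), 170--196.

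\bibitem[Chernozhukov et al.(2017)]{chernozhukov2017}
Chernozhukov, V., Hansen, C. and Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. {\em The Annals of Statistics}, 45(1), 39--76.

\bibitem[Dalalyan et al.(2017)]{dalalyan2017}
Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. {\em Bernoulli}, 23(1), 552--581.

\bibitem[Donoho and Johnstone(1994)]{donoho1994}
Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over \(\ell_p\)-balls for \(\ell_q\)-error. {\em Probability Theory and Related Fields}, 99, 277--303.

\bibitem[Gill and Levit(1995)]{gill1995}
Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli}, 1, 59--79.

\bibitem[Jiang and Zhang(2009)]{jiang2009}
Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. {\em The Annals of Statistics}, 37(4), 1647--1684.

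\bibitem[Leiner et al.(2025)]{leiner2025}
Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. {\em Journal of the American Statistical Association}, 120, 135--146.

\bibitem[Liu(2026a)]{liu2026a}
Liu, G. (2026a). Prediction suboptimality of the Lasso in sparse linear regression. arXiv:2601.10100.

\bibitem[Liu(2026b)]{liu2026b}
Liu, G. (2026b). Lasso--Ridge refitting: a two-stage estimator for high-dimensional linear regression. {\em Japanese Journal of Statistics and Data Science}, 9, 1197--1219.

\bibitem[Liu(2026c)]{liu2026c}
Liu, G. (2026c). Generalized ridge refitting for the Lasso and prediction improvement bounds. arXiv:2609.10933.

\bibitem[Meinshausen(2007)]{meinshausen2007}
Meinshausen, N. (2007). Relaxed Lasso. {\em Computational Statistics \& Data Analysis}, 52(1), 374--393.

\bibitem[Oliveira et al.(2024)]{oliveira2024}
Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. {\em Electronic Journal of Statistics}, 18(2).

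\bibitem[Pathak and Ma(2024)]{pathak2024}
Pathak, R. and Ma, C. (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

\bibitem[Shao and Strawderman(1996)]{shao1996}
Shao, P. Y.-S. and Strawderman, W. E. (1996). Improving on the MLE of a positive normal mean. {\em Statistica Sinica}, 6, 259--274.

\bibitem[Stam(1959)]{stam1959}
Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. {\em Information and Control}, 2(2), 101--112.

\bibitem[Stein(1981)]{stein1981}
Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. {\em The Annals of Statistics}, 9(6), 1135--1151.

\bibitem[Tan et al.(2026)]{tan2026}
Tan, B., Yang, A. and Rush, C. (2026). Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

\bibitem[Tian and Taylor(2018)]{tian2018}
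Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. {\em The Annals of Statistics}, 46(2), 679--710.

\bibitem[Tibshirani(1996)]{tibshirani1996}
Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. {\em Journal of the Royal Statistical Society: Series B}, 58(1), 267--288.

\bibitem[Tibshirani(2013)]{tibshirani2013}
Tibshirani, R. J. (2013). The lasso problem and uniqueness. {\em Electronic Journal of Statistics}, 7, 1456--1490.

\bibitem[Tibshirani and Taylor(2012)]{tibshirani2012}
Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. {\em The Annals of Statistics}, 40(2), 1198--1232.

\bibitem[Yarotsky(2017)]{yarotsky2017}
Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. {\em Neural Networks}, 94, 103--114.

\bibitem[Zhang et al.(2017)]{zhang2017}
Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. {\em Electronic Journal of Statistics}, 11(1), 752--799.

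\end{thebibliography}
\end{document}
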